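\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Rn}{\mathbf{\hat{R}}^n}
\newcommand{\Ru}{\mathbf{\hat{R}}^u}
\newcommand{\En}{\mathcal{E}^n}
\newcommand{\Eu}{\mathcal{E}^u}
\newcommand{\dom}{\vartriangleleft}

\begin{document}

\title{When Order Independence Suffices for the\\ Nested Removal of Dominated Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Crescenzi (2026) characterizes, for strict dominance by pure strategies, the games in which nested and universal elimination are equivalent. We extend his two characterizations to all monotone, irreflexive and transitive dominance criteria, including dominance by finitely supported mixtures and never being a best response to a finitely supported belief. For these criteria, the two procedures have the same outcomes if and only if the nested one is order independent and a single nested sequence satisfies a condition at its limit stages. Hence order independence suffices whenever some nested sequence is finite. For pure dominance we prove a trichotomy: the universal outcome is a nested outcome, or there are infinitely many nested outcomes, or some player's payoffs contain a pattern that we call a concealed ladder. Without concealed ladders, equality of outcomes amounts to order independence. Without any ladders, equality of elimination sequences amounts to local boundedness. Both hypotheses are the weakest possible among conditions on individual payoff functions that are preserved under restriction and hold for zero-one payoffs.

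\bigskip
\noindent JEL CLASSIFICATION: C70, C72
\end{abstract}

\section{Introduction}

When dominated strategies are removed round by round, one must decide whether a removed strategy may still serve as a dominator. The \textit{universal} procedure allows this and the \textit{nested} procedure does not. The universal procedure always has a unique outcome, which captures common knowledge that no dominated strategy is played \citep{CLL}. The nested procedure needs no memory, but in an infinite game it may have many outcomes, and they may contain dominated strategies \citep{DS}.

\cite{Cre} determines when the procedures agree under strict dominance by pure strategies. He calls a reduction of the game completely bounded if each of its dominated strategies has an undominated dominator. The outcomes coincide exactly when all nested outcomes are completely bounded, and the elimination sequences coincide exactly when all their terms are.

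Complete boundedness refers to removed strategies, which are what the nested procedure is meant to forget. Can the equivalence be recognized from the nested procedure alone? The natural candidate is order independence, but Example 2 of \cite{Cre} shows that it is not enough. In that game the strategy sets are
\begin{equation}\label{eq:min}
A_1=\left\{0,\tfrac23,\tfrac45,\dots\right\}\cup\{1\},\qquad A_2=\left\{\tfrac12,\tfrac34,\tfrac56,\dots\right\}\cup\{1\}.
\end{equation}
Both players receive the smaller of the two chosen numbers, except that they receive $0$ at $(1,1)$. The numbers below $1$ disappear one at a time, and every nested sequence stops at $(1,1)$. There each player would gain by switching to a removed strategy.

We show that this failure is of a very particular kind. Our first result (Theorem \ref{thm:outcomes}) holds for any dominance criterion that is monotone, irreflexive and transitive. It contains Crescenzi's characterization of equal outcomes and adds an equivalent statement: the nested procedure is order independent, and along one nested sequence no surviving strategy loses its last dominators at a limit stage. Successor stages need not be inspected. It follows that order independence is necessary and sufficient if some nested sequence is finite, if there are finitely many players and only one has infinitely many strategies, or if the universal procedure can finish in two rounds. A three-player example shows that two cannot be replaced by three.

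Theorem \ref{thm:classes} extends the characterization of equal elimination sequences to the same criteria. The notion of boundedness has to change, because for mixed dominance the existence of an undominated dominating mixture is not necessary. For the removal of never best responses to finitely supported beliefs, the theorem also replaces the inspection of all elimination sequences by a test in which finitely many strategies per player are protected from removal.

Our sharpest results concern pure dominance. We isolate a pattern in the payoffs of a single player, called a \textit{concealed ladder}, that is present in the game \eqref{eq:min}. Theorem \ref{thm:tri} says that if no player has one, and there are only finitely many nested outcomes, then the universal outcome is among them. So in games without concealed ladders, order independence characterizes equality of outcomes. In games without any ladders, equality of elimination sequences is characterized by local boundedness, which also makes no reference to removed strategies. Conversely, every ladder yields a counterexample once the strategy sets are restricted and the opponents are given suitable zero-one payoffs (Theorem \ref{thm:line}).

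\paragraph*{Related work.} The closest paper is \cite{Cre}, whose notation we keep. Once boundedness is redefined, the equivalence of the first three statements in each of Theorems \ref{thm:outcomes} and \ref{thm:classes} follows his arguments. The fourth statements and the results of Section \ref{sec:ladders} require different ones. Sufficient conditions for the equivalence under mixed dominance or rationalizability are given by \cite{Apt05,Apt07} and by Manili in a 2026 paper, which we know only through the account in \cite{Cre}. Abstract elimination criteria are studied by \cite{AZ}, \cite{LQQ} and \cite{HQQ}. The last of these compares the nested procedure with the procedure of \cite{GKZ} and with one based on the bounded dominance of \cite{Jac}; see also \cite{QQ}. The device of sparing one strategy while removing its dominators is familiar from the examples of \cite{DS}. We use it as a method of proof. The word ladder is borrowed from the related half-graph pattern of model theory.

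\paragraph*{Paper structure.} Section \ref{sec:model} contains the definitions. Section \ref{sec:results} treats general criteria and Section \ref{sec:ladders} treats ladders. Section \ref{sec:disc} discusses related conditions and the scope of the results. The longer proofs are in the Appendix.

\section{Model}\label{sec:model}

\subsection{Game reductions and dominance criteria}

Fix a game $\Gamma=(I,(A_i)_{i\in I},(u_i)_{i\in I})$ with at least two players, non-empty strategy sets and real-valued payoffs. No cardinality is restricted. A \textbf{reduction} is a product set $R=\prod_i R_i\subseteq A=\prod_i A_i$, and $R_{-i}=\prod_{j\ne i}R_j$. The letters $X$ and $Y$ denote non-empty product subsets of $A_{-i}$. For $a,b\in A_i$, we write $a\prec_X b$ if $u_i(a,x)<u_i(b,x)$ for all $x\in X$.

A \textbf{dominance criterion} specifies, for each $i$ and $X$, a relation $a\dom_X B$ between strategies $a\in A_i$ and sets $B\subseteq A_i$, read ``$a$ is dominated by $B$ relative to $X$.'' We always require monotonicity, irreflexivity and transitivity in the following sense.
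\begin{itemize}
\item[(M)] If $a\dom_X B$, $B\subseteq B'$ and $Y\subseteq X$, then $a\dom_Y B'$.
\item[(I)] If $a\dom_X B$, then $a\dom_X B\setminus\{a\}$. No strategy is dominated by $\emptyset$.
\item[(T)] If $a\dom_X B$ and $b\dom_X B'$ for every $b\in B\setminus B'$, then $a\dom_X B'$.
\end{itemize}
Here are the three main instances. Property (M) is clear in each.
\begin{itemize}
\item \textbf{Pure dominance}: $a\prec_X b$ for some $b\in B$. Properties (I) and (T) hold because $\prec_X$ is a strict order.
\item \textbf{Mixed dominance}: some finitely supported mixture over $B$ pays strictly more than $a$ against every $x\in X$. For (I), condition the mixture on not playing $a$. For (T), replace each $b\notin B'$ in its support by a mixture over $B'$ that dominates $b$. If payoffs are bounded, the same arguments apply to countably supported mixtures.
\item \textbf{Never best response}: against each belief on $X$, some $b\in B$ pays strictly more than $a$. The beliefs are either all point masses or all finitely supported probability measures. Properties (I) and (T) are checked one belief at a time.
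\end{itemize}

A strategy $a\in A_i$ is \textbf{dominated} relative to $X$ if $a\dom_X A_i$. The set of undominated strategies is $U_i(X)$. In a non-empty reduction $R$, a strategy $a\in R_i$ is \textbf{locally dominated} if $a\dom_{R_{-i}}R_i$. The other members of $R_i$ form the set $N_i(R)$.

Let $R$ be non-empty and let $S=\prod_i S_i$ with $S_i\subseteq R_i$ for all $i$. We write $R\xrightarrow{n}S$ if, for all $i$, every strategy in $R_i\setminus S_i$ is locally dominated in $R$. We write $R\xrightarrow{u}S$ if every such strategy is dominated relative to $R_{-i}$. The empty reduction reduces only to itself. By (M), every nested step is a universal step.

\subsection{Elimination sequences and maximal reductions}

Let $\ell\in\{n,u\}$. An \textbf{elimination sequence} $\langle R^\alpha:\alpha<\delta\rangle$ starts at $R^0=A$, satisfies $R^\alpha\xrightarrow{\ell}R^{\alpha+1}$, takes intersections at limit ordinals, and has a term that reduces only to itself. That term is its \textbf{maximal reduction}. The class of these sequences is $\mathcal{E}^\ell$ and the set of their maximal reductions is $\mathbf{\hat{R}}^\ell$. The class is \textbf{order independent} if $\mathbf{\hat{R}}^\ell$ is a singleton.

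A term of a sequence in $\mathcal{E}^\ell$ is \textbf{$\ell$-reachable}. Any well-ordered chain of steps and intersections starting from $A$ can be completed to an elimination sequence by continuing to remove whatever can be removed. In particular, $n$-reachable reductions are $u$-reachable.

Given a non-empty reduction $P$, start from $A$ and repeatedly remove all dominated strategies that do not belong to the factors of $P$, until there are none left. We denote the result by $C(P)$. It is $u$-reachable and contains $P$. The next lemma collects standard consequences of monotonicity; see \cite{CLL} and \cite{Apt07}.

\begin{lemma}\label{lem:basic}
Let $R$ be $u$-reachable.
\begin{enumerate}
\item[1)] If $R\neq\emptyset$, then $U_i(R_{-i})\subseteq N_i(R)\subseteq R_i$ for all $i$.
\item[2)] There is a unique maximal universal reduction $\hat R^u$, and $\hat R^u\subseteq R$. If $R\ne\hat R^u$, then $R$ is non-empty and some $a\in R_i$ is dominated relative to $R_{-i}$.
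\item[3)] If $P\subseteq R$ is a non-empty reduction, then $C(P)\subseteq R$.
\end{enumerate}
\end{lemma}
\begin{proof}
A removed strategy of player $i$ is dominated relative to a superset of $R_{-i}$, so 1) follows from (M).

Let $T$ be a maximal universal reduction. By (M), a universal step from a reduction containing $T$ leads to a reduction containing $T$. By induction, $T$ is contained in every $u$-reachable reduction, and so it is unique. A $u$-reachable reduction that is empty or has no dominated strategy is maximal. This proves 2).

For 3), take a sequence leading to $R$ and suppose that a term preceding $R$ contains $C(P)$. The next step removes no strategy of $P$. By (M), it cannot remove any other strategy of $C(P)$. Induction gives the claim.
\end{proof}

\section{Results}\label{sec:results}

In this section the game and the dominance criterion are arbitrary. We consider first the equality $\Rn=\Ru$ and then the stronger equality $\En=\Eu$.

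\begin{definition}
A reduction $R$ is \textbf{bounded} if it is empty or, for all $i$ and all $a\in R_i$,
\[
a\dom_{R_{-i}}A_i\quad\Longrightarrow\quad a\dom_{R_{-i}}U_i(R_{-i}).
\]
\end{definition}

For pure dominance this is the complete boundedness of \cite{Cre}. For mixed dominance it asks for a dominating mixture of undominated strategies. The mixture itself may be dominated.

\begin{definition}
A nested sequence $\langle R^\alpha:\alpha<\delta\rangle$ with maximal reduction $S$ is \textbf{tight} if $S$ is empty or, for all $i$, all $a\in S_i$ and all limit ordinals $\lambda<\delta$,
\[
a\dom_{S_{-i}}R_i^\alpha\ \text{ for all }\alpha<\lambda\quad\Longrightarrow\quad a\dom_{S_{-i}}R_i^\lambda.
\]
\end{definition}

Tightness says nothing about successor stages, although a single round can remove all the dominators of a strategy. The following lemma shows that order independence takes care of these stages.

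\begin{lemma}\label{lem:spare}
Suppose $\Rn=\{S\}$ with $S\ne\emptyset$, and let $R$ be $n$-reachable. If $a\dom_{S_{-i}}R_i$, then $a\dom_{S_{-i}}N_i(R)$.
\end{lemma}
\begin{proof}
Every $n$-reachable reduction contains $S$. Take $b\in R_i\setminus N_i(R)$. Since $b$ can be removed from $R$, we have $b\notin S_i$. Now spare $b$ and remove all the other locally dominated strategies of player $i$:
\[
R\xrightarrow{n}\left(N_i(R)\cup\{b\}\right)\times R_{-i}.
\]
Complete this step to a nested sequence. It ends at $S$, so $b$ is removed from some term $T\supseteq S$ with $T_i\subseteq N_i(R)\cup\{b\}$. Thus $b\dom_{T_{-i}}T_i$, and (I) and (M) give $b\dom_{S_{-i}}N_i(R)$. As $b$ was arbitrary, the claim follows from (T).
\end{proof}

\begin{theorem}\label{thm:outcomes}
For any criterion satisfying (M), (I) and (T), the following are equivalent:
\begin{enumerate}
\item[1)] $\Rn=\Ru$;
\item[2)] Every member of $\Rn$ is bounded;
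\item[3)] $\En\subseteq\Eu$;
\item[4)] $\En$ is order independent and contains a tight sequence.
\end{enumerate}
\end{theorem}
\begin{proof}
\begin{itemize}
\item $\bm{1)\implies2).}$ The reduction $\hat R^u$ has no dominated strategy, so it is bounded.
\item $\bm{2)\implies3).}$ By part 1) of Lemma \ref{lem:basic}, a dominated strategy in a bounded $S\in\Rn$ would be locally dominated. So $S$ has none, and every nested sequence ending at $S$ is universal.
\item $\bm{3)\implies1).}$ The set $\Rn$ is non-empty and contained in the singleton $\Ru$.
\item $\bm{1)\implies4).}$ Order independence is immediate. Every nested sequence is tight because the premise in the definition fails at $\alpha=0$.
\item $\bm{4)\implies1).}$ Let $\langle R^\alpha\rangle$ be tight, with maximal reduction $S$, and suppose $S\ne\hat R^u$. By Lemma \ref{lem:basic}, $S$ is non-empty and $a\dom_{S_{-i}}R_i^0$ for some $i$ and $a\in S_i$. We show by induction that $a\dom_{S_{-i}}R^\alpha_i$ for all $\alpha$. The successor case follows from Lemma \ref{lem:spare} and the inclusion $N_i(R^\alpha)\subseteq R_i^{\alpha+1}$. The limit case is tightness. Hence $a\dom_{S_{-i}}S_i$, contrary to the maximality of $S$. \qedhere
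\end{itemize}
\end{proof}

In several classes of games, tightness can be dropped.

\begin{corollary}\label{cor:oi}
In each of the following cases, $\Rn=\Ru$ if and only if $\En$ is order independent:
\begin{enumerate}
\item[1)] Some nested sequence reaches its maximal reduction in finitely many rounds;
\item[2)] For every player $i$, at least one of the sets $A_i$ and $A_{-i}$ is finite;
\item[3)] Finitely many nested rounds lead to a non-empty reduction $R$ such that the two procedures have the same maximal reductions in the game restricted to $R$;
\item[4)] Some universal sequence reaches $\hat R^u$ in at most two rounds.
\end{enumerate}
\end{corollary}
\begin{proof}
Only sufficiency needs proof. Let $\Rn=\{S\}$. If $S$ is empty, so is $\hat R^u$. Assume $S\ne\emptyset$.

1) A finite sequence has no limit stage, so it is tight.

2) Take any nested sequence, a player $i$ and a limit stage $\lambda$. For some $\gamma<\lambda$, either $R_i^\alpha$ or $R_{-i}^\alpha$ is constant for $\gamma\le\alpha<\lambda$. In the first case $R_i^\lambda=R_i^\gamma$. In the second, (M) shows that no member of $N_i(R^\gamma)$ is removed before $\lambda$. In both cases $N_i(R^\gamma)\subseteq R_i^\lambda$, and Lemma \ref{lem:spare} gives tightness.

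3) If $a\in S_i$ is dominated relative to $S_{-i}$, then finitely many applications of Lemma \ref{lem:spare} give $a\dom_{S_{-i}}R_i$. This is impossible, because $S$ is a maximal nested reduction of the restricted game and hence its maximal universal reduction. So $S=\hat R^u$.

4) Let $A\xrightarrow{u}Q\xrightarrow{u}\hat R^u$. The first step is nested, so $S\subseteq Q$. For each $i$ we also have
\[
A\xrightarrow{n}A_i\times Q_{-i}\xrightarrow{n}U_i(Q_{-i})\times Q_{-i},
\]
whence $S_i\subseteq U_i(Q_{-i})$. The second universal step therefore removes no strategy of $S$, and $S=\hat R^u$.
\end{proof}

We turn to the stronger equality. A non-empty reduction $P$ \textbf{passes the test} if, with $C=C(P)$, we have for all $i$ and all $a\in P_i$
\[
a\dom_{C_{-i}}A_i\quad\Longrightarrow\quad a\dom_{P_{-i}}U_i(C_{-i}).
\]

\begin{theorem}\label{thm:classes}
For any criterion satisfying (M), (I) and (T), the following are equivalent:
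\begin{enumerate}
\item[1)] Every $n$-reachable reduction is bounded;
\item[2)] Every $u$-reachable reduction is bounded;
\item[3)] $\En=\Eu$;
\item[4)] Every non-empty reduction passes the test.
\end{enumerate}
For never best responses to finitely supported beliefs, it is enough in 4) to test reductions whose factors are all finite. For point beliefs, it is enough to test single strategy profiles.
\end{theorem}
\begin{proof}
\begin{itemize}
\item $\bm{1)\implies3).}$ By Lemma \ref{lem:basic}, the dominated strategies in an $n$-reachable reduction are locally dominated. So the nested and universal steps out of any such reduction are the same. By induction along a sequence, the two classes coincide.
\item $\bm{3)\implies2).}$ Let $R\neq\emptyset$ be $u$-reachable, let $a\in R_i$ be dominated relative to $R_{-i}$, and put $U=U_i(R_{-i})\subseteq R_i$. If $U\neq\emptyset$, consider
\[
R\xrightarrow{u}(U\cup\{a\})\times R_{-i}\xrightarrow{u}U\times R_{-i}.
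\]
The second step must be nested, so $a\dom_{R_{-i}}U$ by (I).

It remains to exclude $U=\emptyset$. In that case take $p\in R$ and let $C=C(\{p\})\subseteq R$. Then $C\xrightarrow{u}\emptyset$. This step must be nested, so $N_j(C)=\emptyset$ for some $j$. The members of $C_j\setminus\{p_j\}$ are undominated, so $C_j=\{p_j\}$. Hence $p_j$ is dominated by $\{p_j\}$, contrary to (I).
\item $\bm{2)\implies1).}$ Every $n$-reachable reduction is $u$-reachable.
\item $\bm{2)\implies4).}$ If $C(P)$ is bounded, then $P$ passes the test by (M).
\item $\bm{4)\implies2).}$ Suppose boundedness fails at $a\in R_i$ for a $u$-reachable $R$. Choose $Y\subseteq R_{-i}$ such that $a\dom_Y U_i(R_{-i})$ is false. One may always take $Y=R_{-i}$. For never best responses there is a belief on $R_{-i}$ against which no member of $U_i(R_{-i})$ pays more than $a$, and we take for $Y$ the product of the supports of its marginals.

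Let $P=\{a\}\times Y$ and $C=C(P)$. Lemma \ref{lem:basic} gives $C\subseteq R$. By (M), $a$ is dominated relative to $C_{-i}$ and $U_i(C_{-i})\subseteq U_i(R_{-i})$. Hence $P$ fails the test. The choice of $Y$ also proves the last two claims. \qedhere
\end{itemize}
\end{proof}

\subsection{Examples}

From here on, $f(n)=n/(n+1)$, and indices start at $0$ unless stated otherwise.

\begin{example}[Undominated mixtures are not needed]
Consider mixed dominance. Player 2 has two strategies and a constant payoff. We identify the strategies of player 1 with their payoff vectors. They are $a=(-\frac12,-\frac12)$ and, for $n\ge1$,
\[
p_n=\left(1+\tfrac1n,\,-1-\tfrac1n-\tfrac1{n^2}\right),\qquad q_n=\left(-1-\tfrac1n-\tfrac1{n^2},\,1+\tfrac1n\right).
\]
The function $v+w+\max\{v-1,0\}^2+\max\{w-1,0\}^2$ is convex and strictly increasing. It vanishes at every $p_n$ and $q_n$ and is negative at $a$. So the $p_n$ and $q_n$ are undominated. Since $\frac12p_2+\frac12q_2$ dominates $a$, Theorem \ref{thm:classes} gives $\En=\Eu$.

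Now let $(v,w)$ be the payoff vector of any mixture that dominates $a$. Then $v+w<0$ and $|v-w|<1$. The point $\frac12(v-w,w-v)$ exceeds $(v,w)$ in both coordinates. It lies between $(1,-1)$ and $(-1,1)$, so it is a limit of mixtures of $p_n$ and $q_n$. Thus every mixture that dominates $a$ is itself dominated.
\end{example}

\begin{example}[Small tests do not suffice for pure dominance]
Let $K$ be any set. Player 2 chooses from $K\cup\{*\}$ and receives $1$ from $*$ and $0$ otherwise. Player 1 has strategies $b_n$, which always pay $f(n)$, and strategies $c_k$ for $k\in K$, which pay $-1$ against $k$ and $2$ otherwise. The strategy $*$ is never removed, so the $c_k$ stay undominated. Once some $k$ is removed, $c_k$ dominates every $b_n$, and the reduction is bounded. But $A$ is not bounded. Hence some $P$ fails the test, and every such $P$ has $K\subseteq P_2$.
\end{example}

\begin{example}[Three universal rounds]\label{ex:three}
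Consider pure dominance in a three-player game. Player 1 has strategies $a$, $b_n$ and $c_n$. Player 2 has strategies $e$, $v$, $z$ and $y_n$. Player 3 chooses an ordinal $t\le\tau$, where $\tau=\omega+\omega$. Put $k(t)=0$ for $t<\omega$, $k(\omega+n)=n$ and $k(\tau)=\infty$. The payoffs of player 1 are
\[
\begin{array}{c|ccc}
 & a_2=v & a_2=z & \text{otherwise}\\ \hline
a & 2 & 1 & 0\\
b_n & f(n) & 2+f(n) & 2n+1\\
c_n & 1+f(\min\{n,k(t)\}) & f(\min\{n,k(t)\}) & 2n+2
\end{array}
\]
The strategies of player 2 pay as follows:
\begin{itemize}
\item $e$ pays $3$ if $t=\tau$, and $-2$ otherwise;
\item $v$ pays $2$ if player 1 chooses some $b_n$, and $0$ otherwise;
\item $z$ pays $4$ if $t<\omega$, and $-1$ otherwise;
\item $y_n$ pays $1+f(\min\{n,t\})$.
\end{itemize}
Give each strategy of players 1 and 2 a \emph{deadline}: $d(y_n)=n+1$, $d(b_n)=\omega$, $d(c_n)=\omega+n+1$, and $\tau$ for the rest. Player 3 receives $1$ if $t\ge\min\{d(a_1),d(a_2)\}$, and $0$ otherwise.

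The universal procedure reaches $\emptyset$ in three rounds. First remove every $b_n$, which is dominated by $b_{n+1}$. Then remove $v$, which is dominated by $y_0$. Now $b_0$ dominates $a$ and $b_{n+1}$ dominates $c_n$, so player 1 loses all remaining strategies. In contrast, Appendix \ref{app:three} shows that every nested sequence ends at $\{(a,e,\tau)\}$. Thus part 4) of Corollary \ref{cor:oi} fails for three rounds.
\end{example}

\section{Ladders}\label{sec:ladders}

This section is confined to pure dominance. We look for the feature of a payoff function that allows a nested outcome to be unique and yet contain a dominated strategy.

\begin{definition}
A \textbf{ladder} for player $i$ consists of strategies $a,b_0,b_1,\dots\in A_i$, product sets $A_{-i}\supseteq X_0\supseteq X_1\supseteq\cdots$ and a profile $x\in\bigcap_nX_n$ such that:
\begin{itemize}
\item[(L1)] $u_i(a,x)<u_i(b_0,x)$;
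\item[(L2)] $b_n\prec_{X_n}b_{n+1}$ for all $n$;
\item[(L3)] $b_{n+1}\prec_{X_n}b_m$ holds for no $n$ and $m$.
\end{itemize}
The ladder is \textbf{concealed} if, in addition,
\begin{itemize}
\item[(L4)] $a\prec_{X_n}b_m$ holds for no $n$ and $m$.
\end{itemize}
\end{definition}

The payoffs of $a,b_0,b_1,\dots$ against $x$ increase strictly, so these strategies are distinct. As the opponents' set shrinks, the $b_n$ become dominated one at a time. In the game \eqref{eq:min}, player 1 has a concealed ladder with $a=x=1$, $b_n=\frac{2n+2}{2n+3}$ and $X_n=\{y\in A_2:y>b_n\}$.

\begin{proposition}\label{prop:none}
Player $i$ has no ladder if the profiles in $A_{-i}$ induce only finitely many payoff rankings of $A_i$. In particular, this is the case if $A_i$ or $A_{-i}$ is finite.
\end{proposition}
\begin{proof}
The relation $\prec_X$ depends only on the set of rankings induced by $X$. So $\prec_{X_n}$ and $\prec_{X_{n+1}}$ coincide for large $n$. Then (L2) for $n+1$ contradicts (L3) for $n$.
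\end{proof}

\begin{theorem}\label{thm:tri}
Under pure dominance, every game has at least one of the following properties:
\begin{enumerate}
\item[1)] $\hat R^u\in\Rn$, so that $\hat R^u$ is the smallest maximal nested reduction;
\item[2)] $\Rn$ is infinite;
\item[3)] Some player has a concealed ladder.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:tri}.
\end{proof}

The idea of the proof is to steer a nested sequence away from all its possible outcomes at once. If 1) fails, each outcome contains a strategy that is dominated by a removed one. We protect one such dominator per outcome, and replace it by a better one only when no unprotected strategy can be removed. If there are finitely many outcomes, some dominator must be replaced infinitely often, and its replacements form a ladder.

Following \cite{Cre}, call $\En$ \textbf{locally bounded} if, in every non-empty $n$-reachable reduction $R$, each locally dominated strategy of any player $i$ is dominated relative to $R_{-i}$ by a member of $N_i(R)$. Like order independence, this property involves no comparison with removed strategies.

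\begin{theorem}\label{thm:line}
The following hold under pure dominance.
\begin{enumerate}
\item[1)] If no player has a concealed ladder, then $\Rn=\Ru$ if and only if $\En$ is order independent.
\item[2)] If no player has a ladder, then $\En=\Eu$ if and only if $\En$ is locally bounded.
\item[3)] Suppose player $i$ has a ladder. Then one can restrict the strategy sets, keep the payoffs of player $i$, and give the other players payoffs in $\{0,1\}$, so that in the new game $\En$ is locally bounded and $\Rn\neq\Ru$. If the ladder is concealed, then $\En$ is also order independent in the new game.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:line}.
\end{proof}

Zero-one payoff functions have no ladders, and a ladder for a restriction of $u_i$ is a ladder for $u_i$. Hence Theorem \ref{thm:line} identifies the largest classes of the following kind.

\begin{corollary}\label{cor:domain}
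Let $\mathcal U$ be a class of payoff functions that contains all zero-one payoff functions and is closed under restriction to non-empty reductions. Consider pure dominance in the games whose payoff functions all belong to $\mathcal U$.
\begin{enumerate}
\item[1)] Order independence of $\En$ is equivalent to $\Rn=\Ru$ in all these games if and only if no member of $\mathcal U$ has a concealed ladder.
\item[2)] Local boundedness of $\En$ is equivalent to $\En=\Eu$ in all these games if and only if no member of $\mathcal U$ has a ladder.
\end{enumerate}
\end{corollary}

The game \eqref{eq:min} shows that property 3) cannot be omitted from Theorem \ref{thm:tri}. The next two games show that 2) cannot be omitted and that 1) cannot be strengthened to $\Rn=\Ru$. In both, player 2 chooses Left or Right, so there are no ladders by Proposition \ref{prop:none}. Left always pays her $0$.

\begin{example}
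Player 1 has strategies $b_n$, which always pay $f(n)$, and a strategy $a$, which pays $-1$ against Left and $1$ against Right. Right pays player 2 the amount $-1$ against $a$ and $1$ against each $b_n$. Right can be removed only after all the $b_n$, so no nested sequence removes $a$ or Left. The maximal nested reductions are $\{(a,\text{Left})\}$ and the sets $\{a,b_n\}\times A_2$. None of them equals $\hat R^u=\emptyset$.
\end{example}

\begin{example}
Keep the $b_n$, let $a$ always pay $-1$, and add a strategy $s$ that pays $2$ against Left and $-2$ against Right. Right now pays player 2 the amount $1$ against $a$ and $-1$ otherwise. The equilibrium $(s,\text{Left})$ is never removed. If $a$ is removed, then Right and the $b_n$ follow. If $a$ survives, then Right does too and no $b_n$ does. So there are exactly two maximal nested reductions, $\hat R^u=\{(s,\text{Left})\}$ and $\{s,a\}\times A_2$.
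\end{example}

\section{Discussion}\label{sec:disc}

\subsection{Related conditions from the literature}

\paragraph*{Existence of best responses.} \cite{Apt05,Apt07} obtains the equivalence for never best responses from the existence of a best response to every belief. Under that assumption every reduction is bounded, since a best response is undominated and pays more than a strategy that is not one. For finitely supported beliefs, Theorem \ref{thm:classes} gives an exact condition that also applies when best responses fail to exist.

\paragraph*{Conditions for order independence.} \cite{LQQ} prove order independence for games closed under dominance*, and \cite{Cre} observes that the game \eqref{eq:min} is of this type. Under the hypotheses of Corollary \ref{cor:oi} or of part 1) of Theorem \ref{thm:line}, their condition does imply $\Rn=\Ru$. So does any other condition that guarantees order independence of transfinite sequences.

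\paragraph*{The procedure of Gilboa, Kalai and Zemel.} In the procedure of \cite{GKZ}, a dominator must survive the round in which it is used. For pure dominance, \citet[Theorem 3]{Cre} shows that its sequences coincide with the nested ones exactly when $\En$ is locally bounded; see also \cite{HQQ}. By Theorem \ref{thm:line}, in a game without ladders the agreement of these two procedures already forces their agreement with the universal one.

\subsection{Scope of the results}

The ladder conditions are necessary in the sense of Corollary \ref{cor:domain}, and not game by game. For instance, if player 2 in the game \eqref{eq:min} is given a constant payoff, then player 1 keeps the concealed ladder, but only the strategy $0$ is ever removed and the procedures coincide. We have proved Theorems \ref{thm:tri} and \ref{thm:line} only for pure dominance. We make no claim about mixtures with uncountable support, for which (T) raises measurability questions. We also leave open whether Example \ref{ex:three} has a two-player counterpart.

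\appendix
\section{Appendix}

\subsection{The nested sequences in Example \ref{ex:three}}\label{app:three}

A strategy $t$ of player 3 is dominated exactly when it is below the deadlines of all remaining strategies of players 1 and 2, and then $\tau$ dominates it. The strategy $\tau$ is never removed. Neither is $e$, which is the unique best response of player 2 whenever $t=\tau$. The following facts hold at the non-empty terms of any nested sequence.

\begin{itemize}
\item[(a)] While a strategy with deadline $d$ remains, every $t\ge d$ remains.
\item[(b)] The strategy $a$ dominates nothing, being worst against $e$. The strategy $z$ dominates nothing, being worst against $\tau$. While some $b_n$, $c_n$ or $y_n$ remains, $e$ dominates nothing, being worst against a remaining $t<\tau$.
\item[(c)] While some $b_n$ remains, $v$ remains. This follows from (b), since $v$ pays more than every $y_m$ against $b_n$.
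\item[(d)] While some $c_n$ remains, $v$ or $z$ remains. Suppose both have been removed. By (b), $v$ was removed at a stage when some $y_m$ was present. When $z$ was removed, no finite $t$ was present, and hence no $y_m$ was. So $z$ was removed strictly later than $v$. By (b), it then had no dominator left, a contradiction.
\item[(e)] The strategy $a$ is never removed. Domination by $b_n$ requires the absence of $v$, and domination by $c_n$ requires the absence of both $v$ and $z$. Apply (c) and (d).
\item[(f)] The strategy $y_m$ remains as long as $t=m$ does. Against $(a,m)$, only $z$ pays more than $y_m$, and $z$ dominates nothing.
\item[(g)] The strategy $c_m$ remains as long as some $t$ with $k(t)\le m$ does. By (c), no remaining $b_n$ dominates it. By (d), one of the profiles $(v,t)$ and $(z,t)$ remains, and no $c_n$ pays more than $c_m$ against either.
\end{itemize}

Let $S$ be a maximal nested reduction. It contains $(a,e,\tau)$. By (a) and maximality, $S_3$ consists of the ordinals from the least remaining deadline up to $\tau$.

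Suppose $S_2$ contains some $y_n$, and take the least such $n$. Then $\min S_3=n+1$. By (f), $y_{n+1}$ remains, and it dominates $y_n$. This is impossible, so $S$ has no $y_n$ and no finite $t$.

Suppose $b_n\in S_1$. By (c) we have $v\in S_2$. Since $v$ dominates $z$, we have $z\notin S_2$. As $\omega\in S_3$, fact (g) gives $c_n\in S_1$, and $c_n$ dominates $b_n$. So $S$ has no $b_n$.

Suppose $S_1$ contains some $c_n$, and take the least such $n$. Then $\min S_3=\omega+n+1$. By (g), $c_{n+1}$ remains, and it dominates $c_n$. So $S_1=\{a\}$. It follows that $S_3=\{\tau\}$, and then that $S_2=\{e\}$. \qed

\subsection{Proof of Theorem \ref{thm:tri}}\label{app:tri}

Suppose $\Rn=\{S^1,\dots,S^r\}$ and $\hat R^u\notin\Rn$. We construct a concealed ladder.

By Lemma \ref{lem:basic}, each $S^j$ is non-empty, and there are a player $i(j)$ and a strategy $a^j\in S^j_{i(j)}$ for which the set
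\[
D^j=\left\{b\in A_{i(j)}: a^j\prec_{S^j_{-i(j)}}b\right\}
\]
is non-empty. Since $S^j$ is maximal, $D^j\cap S^j_{i(j)}=\emptyset$. Every $n$-reachable reduction contains some $S^j$ and is therefore non-empty. Call the index $j$ \emph{active} at a reduction $T$ if $S^j\subseteq T$.

\paragraph{Part 1)} We define $n$-reachable reductions $T^0\supseteq T^1\supseteq\cdots$ and, for every $j$ active at $T^m$, a \emph{guard} $g_m^j\in D^j\cap T^m_{i(j)}$. Let $T^0=A$ and choose $g_0^j\in D^j$ arbitrarily.

Given $T^m$ and its guards, remove all locally dominated strategies other than these guards. Repeat, transfinitely if necessary, until no such strategy is left, and call the result $T^{m+1}$. Only guards can be locally dominated in $T^{m+1}$. There are finitely many guards and dominance is a strict order. So each locally dominated guard is dominated, relative to $T^{m+1}$, by a strategy of $T^{m+1}$ that is not locally dominated.

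Let $j$ be active at $T^{m+1}$ and write $i=i(j)$. If $g_m^j\in N_i(T^{m+1})$, put $g_{m+1}^j=g_m^j$. Otherwise choose $g_{m+1}^j\in N_i(T^{m+1})$ with
\[
g_m^j\prec_{T^{m+1}_{-i}}g_{m+1}^j.
\]
Since $S^j\subseteq T^{m+1}$, transitivity gives $g_{m+1}^j\in D^j$. Note that none of the new guards is locally dominated in $T^{m+1}$.

\paragraph{Part 2)} The set of active indices shrinks with $m$, so it equals a fixed set $J$ for all large $m$. For each such $m$, some guard changes between $m$ and $m+1$. If not, $T^{m+1}$ has no locally dominated strategy and so equals some $S^j$. Then $j\in J$ and $g_m^j\in D^j\cap S^j_{i(j)}$, which is impossible.

Since $J$ is finite, the guard of some $j\in J$ changes infinitely often. Fix this $j$, and let $m_0<m_1<\cdots$ be all the $m$ with $g^j_m\ne g^j_{m+1}$. Put
\[
i=i(j),\qquad a=a^j,\qquad b_n=g^j_{m_n},\qquad Q^n=T^{m_n+1},\qquad X_n=Q^n_{-i},
\]
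and take any $x\in S^j_{-i}\subseteq\bigcap_nX_n$. Then $b_{n+1}=g^j_{m_n+1}$, and $b_l\in Q^n_i$ for all $l\ge n$.

\paragraph{Part 3)} Condition (L1) holds because $b_0\in D^j$, and (L2) holds by construction.

For (L3), recall that $b_{n+1}\in N_i(Q^n)$. So no $b_l$ with $l\ge n$ dominates $b_{n+1}$ relative to $X_n$. The $b_l$ with $l<n$ pay less than $b_{n+1}$ against $x$.

For (L4), suppose $a$ were locally dominated in $Q^n$. Then it would not be among the guards chosen at $Q^n$, and it would be removed in the first step from $Q^n$ towards $T^{m_n+2}$. This contradicts $S^j\subseteq T^{m_n+2}$. So $a\prec_{X_n}b_l$ fails for all $l\ge n$. It also fails for $l<n$, because $b_l\prec_{X_n}b_n$. The ladder is concealed. \qed

\subsection{Proof of Theorem \ref{thm:line}}\label{app:line}

\paragraph{Part 1)} Order independence is necessary by Lemma \ref{lem:basic}. If it holds and there is no concealed ladder, then Theorem \ref{thm:tri} shows that the only member of $\Rn$ is $\hat R^u$.

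\paragraph{Part 2)} If $\En=\Eu$, then every $n$-reachable $R$ is bounded by Theorem \ref{thm:classes}. Local boundedness follows from $U_i(R_{-i})\subseteq N_i(R)$.

Conversely, suppose $\En$ is locally bounded and $\En\ne\Eu$. By Theorem \ref{thm:classes}, some term $R$ of a nested sequence $\langle R^\alpha\rangle$ has a dominated strategy $a'\in R_i$ with no undominated dominator. If $a'\in N_i(R)$, put $a=a'$. Otherwise use local boundedness to choose $a\in N_i(R)$ that dominates $a'$. In both cases, the set $D=\{b\in A_i:a\prec_{R_{-i}}b\}$ is non-empty and disjoint from $R_i$.

Choose $b_0\in D$. Given $b_n\in D$, let $\alpha_n$ be the stage at which it is removed, so that $b_n\in R_i^{\alpha_n}\setminus R_i^{\alpha_n+1}$. Put $X_n=R_{-i}^{\alpha_n}\supseteq R_{-i}$. By local boundedness there is $b_{n+1}\in N_i(R^{\alpha_n})$ with $b_n\prec_{X_n}b_{n+1}$. Then $b_{n+1}\in D$ and $\alpha_{n+1}>\alpha_n$.

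With any $x\in R_{-i}$, conditions (L1) and (L2) hold. So does (L3): the $b_m$ with $m\ge n$ belong to $R_i^{\alpha_n}$, and the others pay less than $b_{n+1}$ against $x$. Hence player $i$ has a ladder.

\paragraph{Part 3)} Take a ladder for player $i$ and write $X_n=\prod_{j\ne i}X_{n,j}$. Restrict player $i$ to $\{a,b_0,b_1,\dots\}$ and each $j\ne i$ to $X_{0,j}$. Define deadlines $d(b_n)=n$ and $d(a)=\omega+1$. Define the \emph{level} of $y\in X_{0,j}$ to be $\omega+1$ if $y=x_j$, and $\sup\{n:y\in X_{n,j}\}\le\omega$ otherwise. Thus $X_{n,j}$ consists of the strategies of level at least $n$. Player $j$ receives $1$ if the level of her strategy is at least the deadline of the strategy of player $i$, and $0$ otherwise.

In the new game, $x_j$ is never dominated. A strategy of $j$ is dominated in a non-empty reduction $R$ exactly when its level is below every deadline in $R_i$, and then $x_j$ dominates it.

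Let $R$ be non-empty and $n$-reachable. We claim that
\begin{equation}\label{eq:inv}
b_n\in R_i\quad\Longrightarrow\quad X_n\subseteq R_{-i}\ \text{ and }\ b_m\in N_i(R)\text{ for all }m>n.
\end{equation}
The opponents' strategies of level at least $n$ are undominated, so they belong to $R$ by Lemma \ref{lem:basic}. For $m>n$ we then have $X_{m-1}\subseteq R_{-i}$. By (L3) no $b_l$ dominates $b_m$, and $a$ pays less than $b_m$ against $x$. Hence $b_m\in U_i(R_{-i})\subseteq N_i(R)$, as claimed.

By \eqref{eq:inv}, at most two strategies of player $i$ are locally dominated in $R$. By transitivity, each of them is dominated by a member of $N_i(R)$. The dominated strategies of any $j\ne i$ are dominated by $x_j$. So $\En$ is locally bounded.

Now let $R$ be any $n$-reachable reduction that contains $(a,x)$ and in which no strategy other than $a$ is locally dominated. One is obtained by removing strategies other than $a$ for as long as possible. Suppose $R_i$ contains some $b_n$, and take the least such $n$. All levels below $n$ are absent, so \eqref{eq:inv} gives $R_{-i}=X_n$ and $b_{n+1}\in R_i$. By (L2), $b_n$ is locally dominated, a contradiction. Hence $R_i=\{a\}$, and therefore $R=\{(a,x)\}$. This is a maximal nested reduction, and it differs from $\hat R^u$ by (L1).

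Finally, suppose the ladder is concealed. By \eqref{eq:inv} and (L4), the strategy $a$ is not locally dominated in any $n$-reachable reduction. So every maximal nested reduction contains $(a,x)$, and by the previous paragraph it equals $\{(a,x)\}$. \qed

\end{document}
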